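# Matching Posterior Means: A Short Proof that Characteristic Guidance Is Exact under the Harmonic Ansatz

Claude

*Autonomous unpublished manuscript*

## Abstract

Characteristic guidance corrects classifier-free guidance by evaluating two denoisers at shifted inputs. Zheng and Lan used the method of characteristics to show that it satisfies the Fokker–Planck (FP) equation when the denoisers are exact and harmonic and the shift is not projected. We give a simpler proof, which works at one noise level at a time. Liouville's theorem makes the two denoising posteriors Gaussian, and the shift gives them the same center. The posterior of the guided distribution is a product of their powers, so it has that center too. For a normalizable guided distribution, this argument solves no differential equation and also shows that the shift exists and is unique. An appendix reduces the version for abstract harmonic gradient solutions of the FP equation to the same argument.

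## 1. Introduction

A denoising diffusion probabilistic model (DDPM) generates samples by repeatedly predicting the noise in a corrupted input (Ho et al., 2020). Classifier-free guidance (Ho & Salimans, 2022) strengthens the effect of a condition by extrapolating from the unconditional prediction to the conditional one. However, exact predictions obey a non-linear FP equation, which this extrapolation generally violates.

Zheng & Lan (2024) call the violation the *mixing error* and introduce characteristic guidance to remove it. Their main result (their Theorem 5.3, deduced from their Lemma 5.2) says that the error vanishes under a *harmonic ansatz*. The proof reduces the FP equation to first order, integrates its characteristic equations, and eliminates unknowns from a system of four vector equations.

This paper replaces that calculation with a *symmetry*: if two positive functions are symmetric about the same point, so is any product of their powers. The functions are the conditional and unconditional denoising posteriors. The harmonic ansatz makes each of them symmetric about its mean, and the equation defining characteristic guidance says that the two means agree.

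## 2. Related Works

### 2.1. Corrections of Classifier-Free Guidance

The theorem is due to Zheng & Lan (2024), and theirs is the only earlier proof we know. The affine relation among the three inputs that we use in Sec. 5.1 appears in their Appendix D. Bradley & Nakkiran (2024) show that classifier-free guidance need not sample its nominal target. Moufad et al. (2025, Proposition 1) express the missing term through a Rényi divergence between the conditional and unconditional posteriors at the same input. Our identity (7) is the shifted form of the Bayes factorization behind that expression.

### 2.2. Agreement between Denoisers

Consensus equilibrium (Buzzard et al., 2018) asks several denoisers to return the same output from shifted inputs. For convex proximal maps and positive weights, this output minimizes the weighted sum of the objectives. Matching moments across factors is also the principle of expectation propagation (Minka, 2001). We read characteristic guidance in the same way, with posterior means and one negative weight.

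### 2.3. Characterizations of Gaussians

It is classical that a linear score forces Gaussian data; Pierret & Galerne (2024) give a proof for diffusion models. Kokonendji & Masmoudi (2006) characterize exponential families by applying a rigidity theorem to the cumulant function. Our first step is of this type, with Liouville's theorem supplying the rigidity.

## 3. Background

### 3.1. Denoisers and Posteriors

Let $p$ be a probability density on $\mathbb R^d$. For $t>0$, put $a=e^{-t/2}$ and $\sigma=\sqrt{1-e^{-t}}$. With infinitesimal time steps, the forward process produces $x=y+\sigma z$, where $y=ax_0$, $x_0\sim p$, and $z\sim\mathcal N(0,I)$ is independent of $x_0$. By Bayes' rule, the posterior of $y$ is

$$
q(y|x)=\frac1{Z(x)}\,p(y/a)\exp\Big(\frac{x\cdot y}{\sigma^2}-\frac{\|y\|^2}{2\sigma^2}\Big), \tag{1}
$$

where the normalizing integral $Z(x)$ is finite for every $x$. Write $m(x)$ and $C(x)$ for the mean and covariance of this posterior.

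The optimal denoiser is the least-squares predictor $\epsilon(x,t)=\mathbb E[z|x]$. This definition and differentiation under the integral give

$$
m=x-\sigma\epsilon,\qquad m=\sigma^2\nabla\log Z,\qquad C=\sigma^2\nabla m. \tag{2}
$$

The last two are forms of the identities of Tweedie (see Efron, 2011) and of Hatsell & Nolte (1971).

### 3.2. The Mixing Error

With $\nabla^2$ denoting the componentwise Laplacian in $x$, the **mixing error** of a field $\epsilon$ is

$$
e_m(\epsilon,x,t)=\partial_t\epsilon-\frac12\Big(\nabla(\epsilon\cdot x)+\nabla^2\epsilon+\frac{1-\sigma^2}{\sigma^2}\,\epsilon-\frac1\sigma\nabla\|\epsilon\|^2\Big). \tag{3}
$$

The FP equation is $e_m=0$. The optimal denoiser of every density satisfies it (Lai et al., 2023). Appendix A recalls the derivation.

### 3.3. Characteristic Guidance

Let $p_1$ and $p_2$ be the conditional and unconditional data densities. Guidance at scale $\omega>0$ targets the distribution

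$$
p_\omega\propto p_1^{1+\omega}p_2^{-\omega}. \tag{4}
$$

Subscripts $1,2,\omega$ on $q,m,C,\epsilon$ indicate the underlying density. Characteristic guidance is the field

$$
\epsilon_{CH}(x,t)=(1+\omega)\,\epsilon_1(x_1,t)-\omega\,\epsilon_2(x_2,t), \tag{5}
$$

where $x_1=x+\omega\Delta x$, $x_2=x+(1+\omega)\Delta x$, and the shift solves

$$
\Delta x=\sigma\big(\epsilon_2(x_2,t)-\epsilon_1(x_1,t)\big). \tag{6}
$$

Implementations insert a projection into (6). As in the original theorem, we take it to be the identity.

## 4. Problem Description

We seek a proof that $e_m(\epsilon_{CH},x,t)=0$. Substituting (5) into (3) would require differentiating the implicitly defined shift. Since $\epsilon_\omega$ already satisfies the FP equation, it is enough to establish two facts at each fixed time:

- equation (6) determines $\Delta x$;
- the resulting $\epsilon_{CH}$ equals $\epsilon_\omega$.

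## 5. Methodology

### 5.1. The Posterior Form of Guidance

For every $\Delta x$, the three inputs satisfy $x=(1+\omega)x_1-\omega x_2$. The exponent in (1) is affine in $x$, so (4) gives

$$
q_\omega(y|x)\ \propto\ q_1(y|x_1)^{1+\omega}\,q_2(y|x_2)^{-\omega} \tag{7}
$$

as functions of $y$. Since $\Delta x=x_2-x_1$ and $m_j=x-\sigma\epsilon_j$, equation (6) is the same as

$$
m_1(x_1)=m_2(x_2), \tag{8}
$$

and definition (5) is the same as

$$
x-\sigma\epsilon_{CH}(x,t)=(1+\omega)\,m_1(x_1)-\omega\,m_2(x_2). \tag{9}
$$

Thus characteristic guidance moves the two inputs until the posterior means agree, and uses the common value as its estimate of $y$.

### 5.2. Theoretical Foundation

We use the hypothesis of Zheng and Lan, and number our statements to match theirs.

**Ansatz 5.1 (Harmonic ansatz).** *A denoiser $\epsilon$ satisfies the ansatz at time $t$ if $\nabla^2\epsilon(x,t)=0$ for all $x\in\mathbb R^d$.*

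Under the ansatz, each posterior variance is a non-negative harmonic function of $x$ and is therefore constant. This forces the posteriors to be Gaussian. By (8), the two factors in (7) are then symmetric about one point, which must be the mean of $q_\omega$. The precise statement is the following lemma.

**Lemma 5.2.** *Let $p_1,p_2,p_\omega$ be probability densities related by (4). Suppose that $\epsilon_1$ and $\epsilon_2$ satisfy Ansatz 5.1 at a time $t>0$. Then for every $x$, equation (6) has exactly one solution, and*

$$
\epsilon_{CH}(x,t)=\epsilon_\omega(x,t).
$$

Appendix B contains the complete proof. Because $\epsilon_\omega$ satisfies the FP equation, applying the lemma at every time gives the main theorem.

**Theorem 5.3.** *Let $p_1,p_2,p_\omega$ be probability densities related by (4). If $\epsilon_1$ and $\epsilon_2$ satisfy Ansatz 5.1 for $0<t\le T$, then*

$$
e_m(\epsilon_{CH},x,t)=0\qquad\text{on }\mathbb R^d\times(0,T].
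$$

Zheng and Lan phrase their lemma for three harmonic solutions of the FP equation. Proposition C.1 covers that formulation, without assuming that the underlying gradient fields come from probability densities. Proposition C.2 removes the normalizability of (4) from the theorem at every time when (6) determines the shift.

## 6. Examples

### 6.1. Gaussians: The Exact Scope of the Ansatz

If the ansatz holds at one time, the first step of Appendix B shows that $q(\cdot|0)$ is Gaussian. By (1), $p$ is then almost everywhere the exponential of a quadratic, so $p$ is a non-degenerate Gaussian. Conversely, Gaussian data have an affine denoiser. Hence the ansatz on all of $\mathbb R^d$ holds exactly for Gaussian densities.

Zheng and Lan test the case $p_1=\mathcal N(c,I)$, $p_2=\mathcal N(0,5I)$. Here $m_1(x)=a^2x+a\sigma^2c$ and $m_2(x)=5a^2x/(5a^2+\sigma^2)$. Equations (8) and (9) give

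$$
\epsilon_{CH}(x,t)=\sigma\,\frac{(5+4\omega)x-5(1+\omega)a\,c}{5+4\omega\sigma^2},
$$

which is $-\sigma$ times the guided score computed in their Gaussian example.

### 6.2. Exponential Tilts: Exactness without the Ansatz

Let $p_2$ be any positive density, let $p_1(x)\propto e^{\ell\cdot x}p_2(x)$, and suppose that $p_1$ and $p_\omega$ are normalizable. Then $q_1(\cdot|x)=q_2(\cdot|x+\sigma^2\ell/a)$.

The map $m_2$ is injective, since its Jacobian is symmetric positive definite. So (8) has the single solution $\Delta x=\sigma^2\ell/a$. At this shift all three posteriors in (7) coincide, and (9) again gives $\epsilon_{CH}=\epsilon_\omega$.

## 7. Discussion

### 7.1. Comparison with the Method of Characteristics

The original proof follows three solutions back to $t=0$, where their scores are linearly related, and requires their characteristic lines to meet there. Identity (7) makes the relation among the three models available directly at time $t$. This removes the first-order PDE, its two characteristic ODEs, and the elimination from four equations. Our common posterior mean is $e^{-t/2}$ times the point where their lines meet.

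In place of these steps we use two textbook facts: Liouville's theorem and the uniqueness of moment generating functions. The argument also shows that every input has exactly one shift, which the original proof does not establish. It does not need to assume that the guided field is harmonic.

### 7.2. Finite Time Steps

Lemma 5.2 concerns a single noise level. It therefore applies, under the same hypotheses, to a discrete DDPM with weights $\bar\alpha_i\in(0,1)$, by taking $t=-\log\bar\alpha_i$. Infinitesimal steps are needed only to define the time derivative in (3).

## 8. Conclusion

Characteristic guidance matches the means of two denoising posteriors. Under the harmonic ansatz these means are centers of symmetry, and the guided posterior inherits the common center. For exact denoisers and an unprojected shift, this proves that the mixing error vanishes.

## 9. Limitation

**Scope.** For probability densities, the ansatz confines the theorem to Gaussian data (Sec. 6.1). We give no error bound for approximately harmonic denoisers.

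**Implementation.** Like the original theorem, our results do not cover learned networks, non-trivial projections, or the convergence of the iterations used to solve (6).

## A. The FP Equation for Optimal Denoisers

This standard fact is background for the original proof as well as ours. The density of $x$ is

$$
\rho(x,t)=\int\mathcal N(x;ax_0,\sigma^2I)\,p(x_0)\,dx_0 .
$$

It is smooth and positive for $t>0$. It satisfies $2\partial_t\rho=\nabla\cdot(x\rho)+\nabla^2\rho$, because the Gaussian kernel does. Dividing by $\rho$ and taking the gradient shows that the score $s=\nabla\log\rho$ satisfies

$$
2\partial_ts=\nabla(s\cdot x)+\nabla^2s+\nabla\|s\|^2. \tag{10}
$$

Since $\rho\propto e^{-\|x\|^2/2\sigma^2}Z(x)$, identity (2) gives $\epsilon=-\sigma s$. As $\sigma'/\sigma=(1-\sigma^2)/(2\sigma^2)$, equation (10) is equivalent to $e_m(\epsilon,x,t)=0$.

## B. Proving Lemma 5.2 and Theorem 5.3 by Symmetry

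We use Liouville's theorem in the following form: *a non-negative harmonic function on $\mathbb R^d$ is constant* (Axler et al., 2001, Chapter 3).

**The Posteriors Are Gaussian.** Suppose that $\epsilon(\cdot,t)$ is harmonic. By (2), so are $m$ and the entries of $C$. For each vector $v$, the variance $v^\top C(x)v$ is harmonic and non-negative, hence constant. Thus $C$ is constant, $m$ is affine with Jacobian $C/\sigma^2$, and $\log Z$ is quadratic. By (1) and (2),

$$
\int e^{h\cdot y}q(y|x)\,dy=\frac{Z(x+\sigma^2h)}{Z(x)}=\exp\Big(h\cdot m(x)+\tfrac12h^\top Ch\Big)\qquad(h\in\mathbb R^d).
$$

Hence $q(\cdot|x)=\mathcal N(m(x),C)$, and $C$ is invertible because $q$ is a density. This applies to both $q_1$ and $q_2$.

**Exactly One Shift Matches the Means.** By (7), $q_\omega$ is the exponential of a quadratic with Hessian $-\Lambda$, where $\Lambda=(1+\omega)C_1^{-1}-\omega C_2^{-1}$. Since $q_\omega$ is integrable, $\Lambda$ is positive definite. Equation (8) is the linear system

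$$
B\,\Delta x=\sigma^2\big(m_1(x)-m_2(x)\big),\qquad B=(1+\omega)C_2-\omega C_1 . \tag{11}
$$

It has exactly one solution, because $B=C_1\Lambda C_2$ is invertible.

**The Guided Posterior Has the Same Mean.** At this solution, let $\mu=m_1(x_1)=m_2(x_2)$. Both Gaussian factors in (7) are invariant under $y\mapsto2\mu-y$. Hence so is $q_\omega(\cdot|x)$, and its mean is $\mu$. By (2) and (9),

$$
x-\sigma\epsilon_\omega(x,t)=\mu=x-\sigma\epsilon_{CH}(x,t).
$$

This proves Lemma 5.2. Under the hypotheses of Theorem 5.3, it follows that $\epsilon_{CH}=\epsilon_\omega$ on $\mathbb R^d\times(0,T]$, so $e_m(\epsilon_{CH},x,t)=0$ by Appendix A. $\square$

## C. Fields That Need Not Come from Probability Densities

The proof of Theorem 5.3 is complete. This appendix shows that working with probability densities loses no generality.

**Abstract Solutions.** As in Appendices C and D of Zheng & Lan (2024), the fields below are gradients and the initial condition is imposed on the scores. The field $\epsilon=-\sigma s$ itself vanishes at $t=0$.

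**Proposition C.1.** *Let $s_1,s_2,s_\omega$ be gradient fields in $x$, smooth on $\mathbb R^d\times(0,T]$ and continuous up to $t=0$. Suppose that each $\epsilon_j=-\sigma s_j$ satisfies the FP equation and Ansatz 5.1 for $0<t\le T$, and that*

$$
s_\omega(\cdot,0)=(1+\omega)s_1(\cdot,0)-\omega s_2(\cdot,0).
$$

*Then, on $\mathbb R^d\times(0,T]$, equation (6) has exactly one solution, $\epsilon_{CH}=\epsilon_\omega$, and $e_m(\epsilon_{CH},x,t)=0$.*

*Proof.* The proof of Lemma 5.2 never uses the integrability of the $p_j$. It needs only that each $Z_j$ is finite everywhere and that $x-\sigma\epsilon_j$ is the mean of $q_j$. We construct positive functions $p_j$ with these properties.

Let $s$ be one of the three fields. Apply $\nabla^2\operatorname{div}$ to (10). The linear terms vanish, because $\nabla^2s=0$ and $\nabla^2(s\cdot x)=2\operatorname{div}s$ is harmonic. For harmonic $u$ we have $\nabla^2(u^2)=2\|\nabla u\|^2$. Using this twice, as in Bochner's classical argument, leaves

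$$
0=\nabla^2\nabla^2\|s\|^2=4\sum_{i,k,l}(\partial_k\partial_ls^{i})^2,
$$

where $s^i$ are the components of $s$. Thus $s=A(t)x+b(t)$ with $A$ symmetric, and (10) becomes $A'=A+A^2$ and $b'=\tfrac12b+Ab$. By uniqueness for these ODEs,

$$
A=e^tM^{-1}A(0),\qquad b=e^{t/2}M^{-1}b(0),\qquad M=I-(e^t-1)A(0),
$$

as long as $M$ is positive definite. This holds throughout $[0,T]$, since $A$ would blow up at the first time an eigenvalue of $M$ reached zero.

Set $p(x)=\exp\big(\tfrac12x^\top A(0)x+b(0)\cdot x\big)$. Then (1) is a Gaussian density with covariance $\sigma^2M^{-1}$ and mean

$$
M^{-1}\big(x+\sigma^2e^{t/2}b(0)\big)=x+\sigma^2s=x-\sigma\epsilon .
$$

The initial condition gives (4) for the three functions so constructed. Appendix B now yields the unique shift and $\epsilon_{CH}=\epsilon_\omega$. The latter field solves the FP equation by hypothesis. $\square$

**Arbitrary Guidance Scales.** One can also drop every assumption on the guided model.

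**Proposition C.2.** *Let $p_1,p_2$ be probability densities whose optimal denoisers satisfy Ansatz 5.1 for $0<t\le T$, and let $\omega>0$ be arbitrary. Then $e_m(\epsilon_{CH},x,t)=0$ at every $(x,t)\in\mathbb R^d\times(0,T]$ where (6) has exactly one solution.*

*Proof.* By Sec. 6.1, $p_1$ and $p_2$ are non-degenerate Gaussians. So (6) is the system (11), with coefficients smooth in $t$, and it has exactly one solution precisely when $\det B\ne0$.

Fix $(x,t)$. By Cramer's rule and (3), $e_m(\epsilon_{CH},x,t)$ is a polynomial in $\omega$ divided by $(\det B)^2$. For all sufficiently small $\omega>0$, the function (4) is normalizable, so this polynomial vanishes there by Theorem 5.3. It therefore vanishes identically. $\square$
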